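# Entropic Uncertainty Principles and Optimal Sensing in Risk-Aware Statistical Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Koumpis and Kalogerias showed that the product of the mean squared error (mse) and the predictive squared error variance (sev) of any estimator is at least a characteristic number $\mathfrak h$ of the model. We ask how small $\mathfrak h$ can be made by an observation carrying $R$ nats about an $n$-dimensional state. We first prove a sharp entropic inequality between the least mse and the least sev, which gives $\mathfrak h\ge e^{2h(X|Y)}/(8\pi^3e)$ when $n=3$. We then find the exact asymptotics of the least characteristic number, for every prior with finite entropy and fourth moment. It decays as $e^{-6R/n}$ for $n\le3$. For $n\ge4$ it decays as $e^{-2R}$, and near-optimal sensors cannot estimate the state consistently. For spherically symmetric priors, we find the threshold up to which measuring the distance from the center is asymptotically optimal. For i.i.d. priors in high dimensions, each nat divides the least characteristic number by $e^2$, uniformly over all rates, if and only if the skewness vanishes.

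## 1 Introduction

An estimator with a small average loss may still have a very unpredictable loss. Kalogerias, Chamon, Pappas and Ribeiro [2] measured this risk by the expected conditional variance of the squared error, sev, and minimized the mse under a constraint on it. The same criterion has since been used in control [3] and in distributionally robust estimation [4].

Koumpis and Kalogerias [1] expressed the resulting trade-off as an uncertainty principle, $\mathrm{mse}\cdot\mathrm{sev}\ge\mathfrak h$. Their constant is the minimum of the product along the efficient frontier of a given model. It depends on the sensor, and it vanishes if every posterior is supported on a sphere. This raises a question: *how much information does it take to make $\mathfrak h$ small, and what should be measured?*

For the mse alone, the answer is Shannon's lower bound [6], which is tight at high rates [7]. Its dual form [8] and its extension to general reference measures [9] supply our basic bounding device. There are also entropy bounds in terms of two moments of the norm about a common center [10], and numerical methods for risk-aware experimental design under other criteria [5]. The difficulty with sev is that it is small near *any* sphere, whose center may be far from the posterior mean. To our knowledge, the question has not been studied. We obtain the following results.

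**–An Entropic mse/sev Uncertainty Principle (Section 3).** We bound $(\min\mathrm{mse})^{n-2}\cdot\min\mathrm{sev}$ from below in terms of conditional entropy, with the best constant and with no assumption on the shape of the posterior. The two minima may be attained by different estimators. The proof rests on Newton's shell theorem.

**–Optimal Sensing and a Critical Dimension (Section 4).** We determine the exponent and the leading constant of the least characteristic number. The constant depends only on the entropy of the prior for $n\le3$, and is given by a variational formula for $n\ge4$.

**–Symmetry Breaking and Skewness (Sections 5–6).** For spherically symmetric priors we evaluate that formula under a sharp condition, which for the uniform law on a ball reads $n\ge6$. For i.i.d. priors in high dimensions we obtain results uniform in the rate, in which the skewness of [1] is the deciding quantity.

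Section 7 contains examples. All lemmata are proved in the Appendix.

## 2 Information-Constrained Risk-Aware Estimation

Throughout, the state $X\in\mathbb R^n$ has a density $p$, finite differential entropy $h(X)$, and $\mathbb E\|X\|^4<\infty$. Logarithms are natural. A *sensor* is a random vector $Y$, of any dimension, with $I(X;Y)<\infty$. Thus $h(X|Y)=h(X)-I(X;Y)$ is finite. An *estimator* is a square-integrable function $\hat X$ of $Y$, and

$$\mathrm{mse}(\hat X)\triangleq\mathbb E\|X-\hat X\|^2,\qquad \mathrm{sev}(\hat X)\triangleq\mathbb E\,\mathbb V\{\|X-\hat X\|^2\mid Y\},$$

where $\mathbb V$ denotes variance. Let $\mathrm{mse}_*$ and $\mathrm{sev}_*$ be the separate infima over estimators. In [1] they are attained by the conditional mean and by the maximally risk-averse estimator. The characteristic number of [1, Theorem 1] is

$$\mathfrak h=\inf_{\hat X}\mathrm{mse}(\hat X)\,\mathrm{sev}(\hat X)\ \ge\ \mathrm{mse}_*\,\mathrm{sev}_*. \tag{1}$$

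We fix the prior and study

$$\mathfrak H(R)\triangleq\inf\{\mathfrak h:\ I(X;Y)\le R\}.$$

By Cauchy–Schwarz, independent randomization does not lower the product. Hence $\mathfrak H(0)=\inf_a\mathbb E\|X-a\|^2\,\mathbb V\|X-a\|^2$ is the characteristic number of the unobserved state.

A basic example is the *range sensor* with anchor $a\in\mathbb R^n$. It observes $\|X-a\|^2$ in independent Gaussian noise of variance $\mathbb V\|X-a\|^2/(e^{2R}-1)$. The Gaussian capacity bound gives $I(X;Y)\le R$. Linear prediction of $\|X-a\|^2$ from $Y$ gives

$$\mathrm{sev}(a)\le e^{-2R}\,\mathbb V\|X-a\|^2,\qquad\text{and so}\qquad \mathfrak H(R)\le\mathfrak H(0)e^{-2R}. \tag{2}$$

We write $G$ for a standard normal variable independent of everything else, $\varphi$ for its density, and

$$k\triangleq\frac n2-1,\qquad \kappa\triangleq\frac{\pi^{n/2}}{\Gamma(n/2)},\qquad C_n\triangleq\frac1{2\pi e\kappa^2}.$$

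Three classical facts will be used. First, let $M_f(a,t)$ be the mean of $f$ over the sphere $\|x-a\|^2=t$. The image of $f(x)dx$ under $x\mapsto\|x-a\|^2$ has density

$$\kappa\,t^kM_f(a,t). \tag{3}$$

Second, the uniform law maximizes entropy on each sphere. So if $n\ge2$ and $Z$ has finite entropy and second moment,

$$h(Z)\le h(\|Z\|^2)+\log\kappa+k\,\mathbb E\log\|Z\|^2, \tag{4}$$

with all terms finite and with equality for spherically symmetric $Z$. Third, Newton's shell theorem [12, Theorem 9.7] states that for $n\ge3$ and $f(x)=\|x-z\|^{-2k}$,

$$M_f(a,t)=\max\{t,\|a-z\|^2\}^{-k}\le t^{-k}. \tag{5}$$

For $n=2$, (5) holds trivially.

## 3 Entropic Uncertainty Principles

We need two lemmata. The first is a form of the dual bound of rate–distortion theory [8, 9]. The second is the semicontinuity argument of [7].

**Lemma 1 (Test Functions).** *Let $\beta\ge0$, and let $f_y(x)\ge0$ be jointly measurable, with $\log f_Y(X)$ having an integrable negative part. Suppose that, for all $y$ and $a$, the image of $f_y(x)dx$ under $x\mapsto\|x-a\|^2$ has density at most $e^{\beta t}$. Then every estimator satisfies*

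$$\tfrac12\log\big(2\pi e\,\mathrm{sev}(\hat X)\big)+\beta\,\mathrm{mse}(\hat X)\ge h(X|Y)+\mathbb E\log f_Y(X).$$

**Lemma 2 (Vanishing Noise).** *If $V,Z$ are integrable random vectors in $\mathbb R^d$ and $A$ is any random vector, then $\limsup_{\epsilon\to0}h(V+\epsilon Z|A)\le h(V|A)$.*

**Theorem 1 (Entropic Uncertainty Principle).** *For $n\ge2$, every sensor satisfies*

$$\mathrm{mse}_*^{\,n-2}\,\mathrm{sev}_*\ge C_n\,e^{2h(X|Y)}. \tag{6}$$

*For each fixed prior, $C_n$ is the best possible constant. In particular, for $n=3$,*

$$\mathfrak h\ge\mathrm{mse}_*\,\mathrm{sev}_*\ge\frac{e^{2h(X|Y)}}{8\pi^3e}.$$

*Proof of Theorem 1.* Let $z(y)=\mathbb E\{X|Y=y\}$ and $f_y(x)=\kappa^{-1}\|x-z(y)\|^{-2k}$. By (3) and (5), Lemma 1 applies with $\beta=0$. Together with Jensen's inequality, it gives

$$\tfrac12\log\big(2\pi e\,\mathrm{sev}(\hat X)\big)\ge h(X|Y)-\log\kappa-k\log\mathrm{mse}_*$$

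for every $\hat X$. This is (6).

For sharpness, let $Z$ be independent of $X$, with finite entropy and fourth moment. Put $m_Z=\mathbb E\|Z\|^2$ and $v_Z=\mathbb V\|Z\|^2$, and take $\hat X=Y=X+\epsilon Z$. We have $h(X|Y)=h(X)+h(\epsilon Z)-h(Y)$. The law of total variance and Lemma 2 give, in every dimension and as $\epsilon\to0$,

$$\mathrm{mse}(\hat X)=\epsilon^2m_Z,\qquad \mathrm{sev}(\hat X)\le\epsilon^4v_Z,\qquad h(X|Y)\ge h(Z)+n\log\epsilon-o(1). \tag{7}$$

The best constant is therefore at most $m_Z^{n-2}v_Ze^{-2h(Z)}$.

Take $Z$ spherically symmetric, with $\|Z\|^2$ distributed as $\mathcal N(1,s)$ conditioned on $[1/2,3/2]$. As $s\to0$, we have $m_Z=1$ and $v_Z\sim s$, while (4) gives $e^{2h(Z)}\sim2\pi es\kappa^2$. The upper bound thus tends to $C_n$. ∎

When mse and sev are evaluated at the same estimator, the inequality follows from (4) alone. Newton's theorem allows the two centers to be separated at no cost in the constant. As a result, Theorem 1 bounds the smaller quantity in (1), and not only $\mathfrak h$.

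For an unobserved centered state with identity covariance, $\mathrm{sev}_*=\mathbb E\|X\|^4-n^2-\|\mathbb E\{\|X\|^2X\}\|^2$. Its nonnegativity is the multivariate Pearson inequality of [13]. Theorem 1 improves that lower bound from zero to $C_nn^{2-n}e^{2h(X)}$.

## 4 Optimal Sensing and the Critical Dimension

Additive sensors make the product decay as $e^{-6R/n}$, by (7). Range sensors make it decay as $e^{-2R}$, by (2). We now show that the better of these two exponents is optimal, and identify the constants. Define

$$J_n(s)\triangleq\int_{\mathbb R^n}\exp\Big\{-\frac n6\Big(\|x\|^2+\frac{(\|x\|^2-1)^2}s\Big)\Big\}dx,\qquad c_n\triangleq e^{-2}\inf_{s>0}sJ_n(s)^{-6/n}.$$

For $n\ge4$, let $A\in\mathbb R^n$ range over square-integrable random vectors with $I(X;A)<\infty$. Put $T=\|X-A\|^2$ and define

$$\Lambda(A)\triangleq\frac{\mathbb ET}{2\pi e}\,e^{2I(X;A)+2h(T|A)},\qquad L\triangleq\inf_A\Lambda(A). \tag{8}$$

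Here $h(T|A)$ is finite, because $\mathbb ET<\infty$ and (4) applies conditionally on $A$.

**Theorem 2 (Least Characteristic Number).**

*(i) If $n\le3$, then $c_n>0$, with $c_3=1/(8\pi^3e)$, and*

$$\lim_{R\to\infty}e^{6R/n}\mathfrak H(R)=\inf_{R\ge0}e^{6R/n}\mathfrak H(R)=c_ne^{6h(X)/n}.$$

*(ii) If $n\ge4$, then*

$$\lim_{R\to\infty}e^{2R}\mathfrak H(R)=\inf_{R\ge0}e^{2R}\mathfrak H(R)=L\in(0,\infty).$$

*(iii) If $n\ge4$, every sensor with $I(X;Y)\le R$ and $\mathfrak h\le K\mathfrak H(R)$ satisfies*

$$\mathrm{mse}_*^{\,n-3}\ge\frac{C_ne^{2h(X)}}{K\,\mathfrak H(0)},$$

*however large $R$ is.*

*Proof of Theorem 2.* *Part (i).* We first show that

$$c_n=\inf_Z\ m_Zv_Ze^{-6h(Z)/n}, \tag{9}$$

over all $Z$ with finite entropy and fourth moment. The functional is scale invariant, so assume $m_Z=1$ and set $s=v_Z$. Gibbs' inequality gives $h(Z)\le\log J_n(s)+n/3$, so the functional is at least $c_n$.

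Conversely, let $Z$ have density proportional to the integrand of $J_n(s)$. Then $\frac6nh(Z)\ge\frac6n\log J_n(s)+m_Z+v_Z/s$. Two applications of $te^{-t}\le e^{-1}$ bound the functional by $e^{-2}sJ_n(s)^{-6/n}$. This proves (9).

The function $J_n$ is bounded, and $J_n(s)=O(\sqrt s)$ as $s\to0$ by (3). Hence $c_n>0$ for $n\le3$. Theorem 1, the shells in its proof, and (9) give $c_3=C_3$.

Now take an estimator with finite sev and apply (9) to the conditional law of $X-\hat X$ given $Y$. Taking logarithms, averaging, and using Jensen's inequality, we obtain

$$\mathrm{mse}(\hat X)\,\mathrm{sev}(\hat X)\ge c_ne^{6h(X|Y)/n}.$$

This is the lower bound at every rate.

For the upper bound, fix $Z$ and $\delta>0$, and choose $\epsilon$ so that $h(Z)+n\log\epsilon=h(X)-R+\delta$. By (7), for large $R$ the additive sensor is feasible and

$$\mathfrak H(R)\le m_Zv_Ze^{-6h(Z)/n}\,e^{6(h(X)-R+\delta)/n}.$$

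Multiply by $e^{6R/n}$, let $R\to\infty$, and then optimize over $Z$ and $\delta$.

*Part (ii).* Given a sensor and an estimator, put $A=\hat X$. Since $A$ is a function of $Y$, and $T$ is a function of $(X,A)$,

$$\begin{aligned}I(X;Y)&=I(X;A)+I(X;Y|A)\\&\ge I(X;A)+h(T|A)-h(T|Y)\\&\ge I(X;A)+h(T|A)-\tfrac12\log\big(2\pi e\,\mathrm{sev}(\hat X)\big).\end{aligned}$$

Therefore $\mathfrak H(R)\ge Le^{-2R}$ for all $R$.

Conversely, given $A$, take $Y=(A,T+\epsilon G)$ and $\hat X=A$. Then $\mathrm{mse}(\hat X)=\mathbb ET$ and $\mathrm{sev}(\hat X)\le\epsilon^2$, while

$$I(X;Y)=I(X;A)+h(T+\epsilon G|A)-\tfrac12\log(2\pi e\epsilon^2).$$

Fix $\delta>0$ and choose $\epsilon$ so that $\frac12\log(2\pi e\epsilon^2)=I(X;A)+h(T|A)-R+\delta$. By Lemma 2, this sensor is feasible for large $R$, and then $\mathfrak H(R)\le\Lambda(A)e^{2\delta-2R}$. So the limit is $L$, which is finite by (2).

By (1) and (6), every sensor with $I(X;Y)\le R$ satisfies

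$$\mathrm{mse}_*^{\,n-3}\,\mathfrak h\ge C_ne^{2h(X)-2R}. \tag{10}$$

Since $\mathrm{mse}_*\le\mathbb E\|X\|^2$, this shows that $L>0$.

*Part (iii).* Combine (10) with $\mathfrak h\le K\mathfrak H(0)e^{-2R}$. ∎

Up to dimension three, it is asymptotically optimal to observe the whole state in suitably shaped noise. From dimension four on, one should choose an anchor $A$ using a bounded amount of information, and spend all the rest on a single range measurement. Part (iii) shows that a coarse estimate is unavoidable: for a near-optimal sensor, even the conditional mean has an error bounded away from zero.

## 5 Range Sensors and Symmetry Breaking

For a spherically symmetric prior, the natural anchor is the center. To decide when it is optimal, we compare it with mixtures of two anchors, following the usual variation of the output law in rate–distortion theory [8].

**Lemma 3 (Two Anchors).** *Let $n\ge4$, $m>0$ and $a_0\ne a_1$. Let $\rho_0,\rho_1$ be probability densities on $\mathbb R$, and put*

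$$w_i(x)=\rho_i(\|x-a_i\|^2)\,e^{-\|x-a_i\|^2/(2m)}.$$

*Assume that $\log w_0(X)$ is integrable and that $\rho_1$ is bounded. With $W=w_1(X)/w_0(X)$ and $0<\epsilon<1$,*

$$L\le\frac m{2\pi e^2}\,e^{-2\mathbb E\log w_0(X)}\,e^{-2\mathbb E\log(1-\epsilon+\epsilon W)}.$$

For any $W\ge0$, the quotient $\epsilon^{-1}\log(1-\epsilon+\epsilon W)$ increases to $W-1$ as $\epsilon\downarrow0$. By monotone convergence,

$$\mathbb EW\in(1,\infty]\quad\Longrightarrow\quad\mathbb E\log(1-\epsilon+\epsilon W)>0\ \text{ for small }\epsilon. \tag{11}$$

**Theorem 3 (Symmetry-Breaking Threshold).** *Let $n\ge4$, let $p$ be spherically symmetric about the origin, and put $S=\|X\|^2$ and $m=\mathbb ES$. Then*

$$L\le L_0\triangleq\frac m{2\pi e}\,e^{2h(S)},$$

*with equality if*

$$\|X\|^2\le(n-4)\,\mathbb E\|X\|^2\quad\text{almost surely}. \tag{12}$$

*If $\{p>0\}$ is open, (12) is also necessary for equality.*

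*Proof of Theorem 3.* Taking $A=0$ in (8) gives $L\le L_0$.

*Sufficiency.* Condition (12) forces $n\ge5$, so $k>1$. Consider $\Psi_0(u)=u\exp(u^{-1/k})$. In terms of $z=u^{-1/k}$ we have $\Psi_0'(u)=e^z(1-z/k)$, and the $z$-derivative of this expression is $e^z(k-1-z)/k$. Hence, with $u_0=(k-1)^{-k}$, the function $\Psi_0$ is increasing and concave on $[u_0,\infty)$ and convex on $(0,u_0]$.

Let $\Psi$ equal $\Psi_0$ on $[u_0,\infty)$, and equal the tangent line $e^{k-1}(u+(k-1)u_0)/k$ on $[0,u_0]$. Then $\Psi$ is positive, increasing and concave, and $\Psi\le\Psi_0$. Put

$$g(z)=\log\big(z^k\Psi(z^{-k})\big).$$

We have $g(z)\le z$, with equality for $z\le k-1$. For larger $z$, $g(z)=\log(\alpha z^k+\alpha')$ with $\alpha,\alpha'>0$. Since $g$ is continuously differentiable, $zg'(z)$ is nondecreasing. Thus $g$ is convex as a function of $\log z$.

For $\beta>0$, let $f(x)=\kappa^{-1}\beta^k\Psi\big((\beta\|x\|^2)^{-k}\big)$. By Jensen's inequality and (5),

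$$\kappa t^kM_f(a,t)\le(\beta t)^k\Psi\big((\beta t)^{-k}\big)=e^{g(\beta t)}\le e^{\beta t}.$$

Also $\log f(X)=g(\beta S)-\log\kappa-k\log S$. Lemma 1 and the equality case of (4) give

$$\tfrac12\log\big(2\pi e\,\mathrm{sev}(\hat X)\big)+\beta\,\mathrm{mse}(\hat X)\ge h(S)-I(X;Y)+\mathbb Eg(\beta S). \tag{13}$$

By (12), $S/(2m)\le k-1$. The tangent inequality in $\log z$ at this point reads

$$g(\beta S)\ge\frac S{2m}\big(1+\log(2\beta m)\big).$$

Take expectations and substitute into (13) with $\beta=1/(2\,\mathrm{mse}(\hat X))$. The result is

$$\mathrm{mse}(\hat X)\,\mathrm{sev}(\hat X)\ge L_0e^{-2I(X;Y)}.$$

Hence $L\ge L_0$, by Theorem 2.

*Necessity.* Suppose that $\{p>0\}$ is open and (12) fails. There is a nondegenerate compact interval $\mathcal I\subset((n-4)m,\infty)$ such that $p>0$ on a neighborhood of $\{x:\|x\|^2\in\mathcal I\}$.

In Lemma 3, take $a_0=0$ and $a_1=a$. Let $\rho_0$ be the density of $S$, and let $\rho_1$ be uniform on $\mathcal I$. Then $-\mathbb E\log w_0(X)=h(S)+\frac12$, so

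$$L\le L_0\,e^{-2\mathbb E\log(1-\epsilon+\epsilon W)}.$$

On $\{p>0\}$, (3) shows that $p/w_0$ equals $F(x)=\kappa^{-1}\|x\|^{2-n}e^{\|x\|^2/(2m)}$. Hence, for small $a$,

$$\mathbb EW=\Phi(a)\triangleq\int F(x+a)\,\rho_1(\|x\|^2)\,e^{-\|x\|^2/(2m)}dx.$$

The function $\Phi$ is smooth near the origin, and $\Phi(0)=1$. Direct differentiation gives

$$\Delta F(x)=m^{-2}\big(\|x\|^2-(n-4)m\big)F(x).$$

Therefore $\Delta\Phi(0)>0$, so $\Phi(a)>1$ for some arbitrarily small $a$. By (11), $L<L_0$. ∎

Under (12), measuring $\|X\|$ and always reporting the origin is asymptotically optimal among all sensors and estimators. Beyond the threshold, it is strictly better to move the anchor occasionally.

## 6 Skewness and Optimal Sensing in High Dimensions

Now let $X_1,\dots,X_n$ be i.i.d., with a fixed density of bounded variation, mean zero, variance one and finite fourth moment. Put

$$\gamma=\mathbb EX_1^3,\qquad V=X_1^2-\gamma X_1-1,\qquad v=\mathbb EV^2=\mathbb EX_1^4-\gamma^2-1>0.$$

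The skewness functional of [1], evaluated at the unobserved variable $X_1$, is $|\gamma|$. Since $\mathbb EV=\mathbb EVX_1=0$,

$$\mathrm{Cov}\big((X_1-\theta)^2,(X_1-\theta')^2\big)=v+(\gamma-2\theta)(\gamma-2\theta'). \tag{14}$$

Without observations, therefore, $\mathrm{mse}_*=n$ and $\mathrm{sev}_*=nv$. The latter is attained at $(\gamma/2)\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

At a fixed rate, Theorem 1 loses a factor exponential in $n$ for non-Gaussian priors of this kind. The next lemma replaces Newton's theorem. Density bounds uniform in the center are known for Gaussian vectors [11]. Here we need a weighted, non-Gaussian bound with the exact constant. Let

$$U(x)=(nv)^{-1/2}\sum_{j=1}^n(x_j^2-\gamma x_j-1).$$

**Lemma 4 (Asymptotic Shell Theorem).** *Let $\lambda$ be a real trigonometric polynomial with $0<\lambda\le1/\varphi$. There is a sequence $\epsilon_n\to0$ such that, for $n\ge4$ and all $a\in\mathbb R^n$, the image of $\lambda(U(x))p(x)dx$ under $x\mapsto\|x-a\|^2$ has density at most $(1+\epsilon_n)/\sqrt{nv}$.*

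**Theorem 4 (High-Dimensional Uncertainty Principle).** *Let $n\to\infty$.*

*(i) Uniformly in $R\ge0$,*

$$\inf_{I(X;Y)\le R}\mathrm{mse}_*\,\mathrm{sev}_*=(1+o(1))\,n^2\big(\mathbb EX_1^4-\gamma^2-1\big)e^{-2R}.$$

*(ii) The relation $\mathfrak H(R)=(1+o(1))\,\mathfrak H(0)e^{-2R}$ holds uniformly in $R\ge0$ if and only if $\gamma=0$.*

*Proof of Theorem 4.* *Part (i).* The upper bound follows from $\mathrm{mse}_*\le n$ and (2), with anchor $(\gamma/2)\mathbf 1$.

For the lower bound, fix $\eta\in(0,1)$. The $2K$-periodic extension of $1/\varphi$ from $[-K,K]$ is continuous and lies between $\sqrt{2\pi}$ and $1/\varphi$. Take $K$ large and approximate this extension uniformly from below. This gives a trigonometric polynomial with

$$1\le\lambda\le1/\varphi,\qquad\mathbb E\log\lambda(G)>\tfrac12\log(2\pi e)-\eta.$$

By Lemma 4, Lemma 1 applies with $\beta=0$ and $f=\sqrt{nv}\,\lambda(U)p/(1+\epsilon_n)$. The central limit theorem gives $\mathbb E\log\lambda(U(X))\to\mathbb E\log\lambda(G)$. So, for large $n$, every sensor satisfies

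$$\mathrm{sev}_*\ge e^{-2\eta}\,nv\,e^{-2I(X;Y)}. \tag{15}$$

We distinguish two cases.

*Case 1:* $\mathrm{mse}_*\ge(1-\eta)n$. Then (15) gives the claimed lower bound up to the factor $(1-\eta)e^{-2\eta}$.

*Case 2:* $\mathrm{mse}_*<(1-\eta)n$. Write $X'=(X_1,X_2)$ and $X''=(X_3,\dots,X_n)$. Conditioning also on $X''$ can only decrease an expected conditional variance. Theorem 1 in the plane, applied to the state $X'$ and the sensor $(Y,X'')$, therefore gives

$$\mathrm{sev}_*\ge C_2e^{2h(X'|Y,X'')}=C_2\,e^{4h(X_1)}\,e^{2I(X'';Y)-2I(X;Y)}.$$

Let $r$ be the quadratic rate–distortion function of $X_1$, and let $D=\mathrm{mse}_*/(n-2)$. For large $n$ we have $D\le1-\eta/2$. The standard converse [6, Chapter 10] gives $I(X'';Y)\ge(n-2)r(D)$.

The function $r$ is nonincreasing and positive on $(0,1)$, and $r(D)\ge h(X_1)-\frac12\log(2\pi eD)$. So there is $c>0$ with $r(D)\ge c\log(e/D)$ on $(0,1-\eta/2]$. Once $2c(n-2)\ge1$,

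$$\mathrm{mse}_*\,\mathrm{sev}_*\,e^{2I(X;Y)}\ge C_2e^{4h(X_1)}D\,(e/D)^{2c(n-2)}\ge C_2e^{4h(X_1)}e^{2c(n-2)}.$$

This exceeds $n^2v$ for large $n$. None of the thresholds on $n$ depends on the sensor, and $\eta$ is arbitrary, so (i) follows.

*Part (ii).* If $\gamma=0$, then $\mathfrak H(0)=n^2v$, and the claim follows from (1), (2) and (i).

Suppose that $\gamma\ne0$. By (14) and convexity, averaging the coordinates of $a$ increases neither $\mathbb E\|X-a\|^2$ nor $\mathbb V\|X-a\|^2$. Hence

$$\mathfrak H(0)=n^2\min_\theta\,(1+\theta^2)\big(v+(\gamma-2\theta)^2\big).$$

The function being minimized has derivative $\gamma v\ne0$ at $\gamma/2$, so a minimizer $\theta_0$ differs from $\gamma/2$. There is consequently $\theta_1\ne\theta_0$ for which (14) vanishes at $(\theta_0,\theta_1)$.

Put $a_i=\theta_i\mathbf 1$, $T_i=\|X-a_i\|^2$ and $m=\mathbb ET_0$. Let $\rho_i$ be the normal density with the mean and variance of $T_i$. Then $-\mathbb E\log w_0(X)=\frac12\log(2\pi e\,\mathbb VT_0)+\frac12$, and Lemma 3 reads

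$$L\le\mathfrak H(0)\,e^{-2\mathbb E\log(1-\epsilon+\epsilon W)}.$$

By the central limit theorem and the law of large numbers, $W$ converges in law to $c'\varphi(G_1)/\varphi(G_0)$. Here $c'>0$ is a constant and $G_0,G_1$ are independent standard normals. This limit has infinite mean. Choose $\epsilon$ for it by (11).

Since the logarithm is bounded below by $\log(1-\epsilon)$, Fatou's lemma gives $\limsup_nL/\mathfrak H(0)<1$. By Theorem 2(ii), the uniform relation fails. ∎

In [1], zero skewness means that one estimator minimizes both mse and sev for a given sensor. Theorem 4 gives it a second meaning. In high dimensions, it is exactly the condition under which the bound (2), obtained from one fixed range sensor, cannot be improved at any rate.

## 7 Examples and Discussion

*Gaussian posteriors.* For $n=3$ and posterior covariance $\sigma^2I$, we have $\mathfrak h=18\sigma^6$. The sharp bound at the same entropy is $e^2\sigma^6$. Thin shells thus improve on Gaussian posteriors by the factor $18/e^2\approx2.44$.

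*The unit ball.* For the uniform prior, $m=n/(n+2)$ and $h(S)=\log(2/n)+1-2/n$. Condition (12) becomes $n^2-5n-2\ge0$. Therefore, as $R\to\infty$,

$$\mathfrak H(R)\sim\frac{2e^{1-4/n}}{\pi n(n+2)}\,e^{-2R}\qquad(n\ge6).$$

For $n=4,5$ the constant is strictly smaller than this expression. For $n=3$ it equals $2/(9\pi e)$.

*Product priors.* For the uniform law on a cube with unit coordinate variances, $\mathfrak H(R)\sim\frac45n^2e^{-2R}$ as $n\to\infty$, uniformly in $R$. For centered exponential coordinates, $v=4$ and $\mathfrak H(0)=25n^2/4$. All limit points of $L/n^2$ then lie in $[4,25/4)$.

*Quantizers.* If $X$ is bounded, the least $\mathfrak h$ over sensors with at most $N$ values has exact order $N^{-\max\{6/n,\,2\}}$. The lower bound is Theorem 2 with $R=\log N$. For $n\le3$, it is matched by a grid of cubes with their centers as estimates. For $n\ge3$, it is matched by quantizing $\|X\|^2$ uniformly and reporting the origin.

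## 8 Conclusion

Conditional entropy imposes a sharp lower limit on the mse/sev trade-off. Under an information constraint, the least characteristic number changes its decay law at dimension three, and above that dimension minimizing it is incompatible with consistent estimation. Three constants remain to be evaluated: $L$ in closed form when (12) fails, the high-dimensional limit of $L/n^2$ for skewed priors, and the leading constant for $N$-level quantizers.

## 9 Appendix

### 9.1 Proof of Lemma 1

We may assume $\mathrm{sev}(\hat X)<\infty$. Let $t_y(x)=\|x-\hat X(y)\|^2$ and $\tau(y)=\mathbb E\{t_y(X)|Y=y\}$, and let $\varphi_s$ be the $\mathcal N(0,s)$ density. By hypothesis,

$$q_y(x)=f_y(x)\,e^{-\beta t_y(x)}\,\varphi_s\big(t_y(x)-\tau(y)\big)$$

has integral at most one. Gibbs' inequality gives

$$h(X|Y)\le-\mathbb E\log q_Y(X)=-\mathbb E\log f_Y(X)+\beta\,\mathrm{mse}(\hat X)+\tfrac12\log(2\pi s)+\frac{\mathrm{sev}(\hat X)}{2s}.$$

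Letting $s\to0$ rules out $\mathrm{sev}(\hat X)=0$. Taking $s=\mathrm{sev}(\hat X)$ finishes the proof. ∎

### 9.2 Proof of Lemma 2

Let $\nu$ have density $2^{-d}e^{-\|x\|_1}$, and put $V_\epsilon=V+\epsilon Z$. Then

$$h(V_\epsilon|A)=d\log2+\mathbb E\|V_\epsilon\|_1-D_{\mathrm{KL}}\big(\mathcal P_{(A,V_\epsilon)}\,\|\,\mathcal P_A\otimes\nu\big).$$

The expectation converges as $\epsilon\to0$, and relative entropy is lower semicontinuous under weak convergence. ∎

### 9.3 Proof of Lemma 3

Let $\pi_0=1-\epsilon$, $\pi_1=\epsilon$ and $w=\pi_0w_0+\pi_1w_1$. Draw $\iota\in\{0,1\}$ with $\mathbb P(\iota=i|X)=\pi_iw_i(X)/w(X)$, and set $A=a_\iota$.

The assumptions make $\log w(X)$ integrable. So is $\log(w_\iota(X)/w(X))$, because $\iota$ is binary. Hence $\log\rho_\iota(T)$ is integrable too. Nonnegativity of relative entropy gives

$$I(X;A)\le\mathbb E\log\frac{w_\iota(X)}{w(X)},\qquad h(T|A)\le-\mathbb E\log\rho_\iota(T).$$

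The two right-hand sides add up to $-\mathbb ET/(2m)-\mathbb E\log w(X)$. Substitute into (8) and use $te^{-t/m}\le m/e$. ∎

### 9.4 Proof of Lemma 4

Define

$$\delta_n(s)=\sup_{b\in\mathbb R^n}\Big|\mathbb Ee^{isU(X)+i\langle b,X\rangle}-e^{-s^2/2}\,\mathbb Ee^{i\langle b,X\rangle}\Big|.$$

We show that $\int\delta_n\to0$, and then invert Fourier transforms. Constants depend only on the law of $X_1$.

*Domination.* Let $\chi(u,b)=\mathbb Ee^{iuV+ibX_1}$ for $u,b\in\mathbb R$. The integral of $e^{i(ux^2+b'x)}$ over an interval is $O(|u|^{-1/2})$, uniformly in the interval and in $b'$. Integration by parts against a density of bounded variation gives

$$|\chi(u,b)|\le C|u|^{-1/2}. \tag{16}$$

By (16) and the Riemann–Lebesgue lemma, which holds uniformly for $u$ in compact sets, $\chi$ vanishes at infinity. Off the origin $|\chi|<1$, since $uV+bX_1$ has no atoms. Also $(V,X_1)$ has a nonsingular covariance. Together these facts give

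$$|\chi(u,b)|\le e^{-c\min\{u^2+b^2,\,1\}}. \tag{17}$$

From (16) and (17), $\sup_b|\chi(u,b)|\le(1+c'u^2)^{-1/4}$ for some $c'>0$. By independence and Bernoulli's inequality, for $n\ge4$,

$$\delta_n(s)\le\big(1+c's^2/(4v)\big)^{-1}+e^{-s^2/2},$$

which is integrable.

*Pointwise convergence.* As $u\to0$, Taylor expansion gives, uniformly in $b$,

$$\chi(u,b)-e^{-vu^2/2}\chi(0,b)=iu\,\mathbb E\{Ve^{ibX_1}\}-\tfrac{u^2}2\,\mathbb E\{(V^2-v)e^{ibX_1}\}+o(u^2).$$

Write $\bar b=\min\{|b|,1\}$. The first expectation is $O(\bar b^2)$, because $\mathbb EV=\mathbb EVX_1=0$ and $\mathbb E|V|X_1^2<\infty$. The second is bounded and tends to zero with $b$. Treating $\bar b^2\ge|u|$ and $\bar b^2<|u|$ separately, we obtain, uniformly in $b$,

$$|\chi(u,b)-e^{-vu^2/2}\chi(0,b)|\le C|u|\bar b^2+o(u^2).$$

Fix $s$, and put $u=s/\sqrt{nv}$ and $B=\sum_j\bar b_j^2$. The two terms in $\delta_n(s)$ are products of $n$ factors. By (17), the $j$th factor of each has modulus at most $e^{-c\bar b_j^2}$. Telescoping the difference gives

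$$\delta_n(s)\le\sup_{B\ge0}\,e^{c-cB}\big(C|u|B+n\,o(u^2)\big)\longrightarrow0.$$

By dominated convergence, $\int\delta_n\to0$.

*Inversion.* For each $a$, we have $\|x-a\|^2/\sqrt{nv}=U(x)+\ell(x)$ with $\ell$ affine. Write $\lambda(u)=\sum_\omega\lambda_\omega e^{i\omega u}$. The image of $\lambda(U)p\,dx$ under $U+\ell$ has Fourier transform

$$s\mapsto\sum_\omega\lambda_\omega\,\mathbb Ee^{i(\omega+s)U(X)+is\ell(X)}.$$

Replacing $U(X)$ by the independent variable $G$ gives the transform of the function $t\mapsto\mathbb E\{(\lambda\varphi)(t-\ell(X))\}$, and this function is at most one. The two transforms differ by at most $\sum_\omega|\lambda_\omega|\delta_n(\omega+s)$. By Fourier inversion, the two densities differ almost everywhere by at most

$$\epsilon_n=\frac1{2\pi}\sum_\omega|\lambda_\omega|\int\delta_n,$$

which does not depend on $a$. Rescaling by $\sqrt{nv}$ completes the proof. ∎
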